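# A short proof of the Bertsimas–Orlin bound for the Lagrangean dual

Claude

*Autonomous unpublished manuscript*

Consider a rational linear program of input size $L$ with a finite optimum, in which $m$ equations are imposed on a polyhedron $S$ containing no lines. Bertsimas and Orlin showed that its optimal value and optimal dual multipliers can be found with $O(mL)$ optimizations over $S$ and $O(M(m)mL)$ other arithmetic operations, where $M(m)$ is the cost of multiplying two $m\times m$ matrices. Their proof rests on Vaidya's cutting plane method. We give a self-contained proof that uses no barrier function, no centering and no calculus. It is based on a deterministic procedure that inserts, deletes and halves cuts, and it checks each of these operations by a short computation with one potential function. The proof gives exact multipliers, also in degenerate cases, and replaces $M(m)$ by $m^2$ without fast matrix multiplication. As in the original theorem, arithmetic operations have unit cost.

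*Key words:* Lagrangean dual, cutting plane method, separation oracle, rank-one update.

## 1. Introduction

Many linear programs that arise in combinatorial optimization become easy when a few constraints are removed. They have the form

$$(\mathrm P)\qquad \text{Min } cx\quad\text{subject to}\quad Ax=b,\quad x\in S,$$

where $A$ has $m$ rows and $S\subseteq\mathbb R^n$ is a polyhedron over which linear optimization is fast. The 1-tree relaxation of Held and Karp [10] is the best known example. Bertsimas and Orlin [3, Theorem 1] proved that the optimal value of (P) and optimal dual variables can be found in

$$O\big(T(n)\,mL+M(m)\,mL\big)\tag{1}$$

arithmetic operations. Here $T(n)$ is the cost of the separation problem of the dual, which is an optimization over $S$.

The reduction to separation is short. The difficulty of (1) lies in the theorem of Vaidya [16] that is then invoked: in dimension $d$, each bit of accuracy costs $O(d)$ separation calls, and each call is accompanied by $O(M(d))$ operations. Vaidya queries an approximate minimizer of the volumetric barrier. He must therefore estimate the Hessian of the barrier, bound the change of the minimum when a cut is added or dropped, and show that Newton's method returns to the center.

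Anstreicher [1], [2] simplified and sharpened these estimates. Fan and Kim [7, Appendix A] recently bounded the number of calls for a regularized variant, but they compute each center by the ellipsoid method, which is too slow for (1). Lee, Sidford and Wong [14] and Jiang, Lee, Song and Wong [12] lowered the work per call by randomized data structures, the latter to $O(d^2)$. Obozov and Gasnikov [15] reached $O(d^2)$ deterministically. All these methods recenter a barrier, and both $O(d^2)$ bounds use fast matrix multiplication.

In this paper we prove (1), with $m^2$ in place of $M(m)$, without citing any cutting plane theorem. Our query point is not a center, and nothing has to converge between two queries. After each cut the point takes one explicit step, one old cut is deleted, and the cuts whose slack has become large are divided by two. The device that makes this work is to keep the cuts in a constant number of separate lists and to measure progress by the product of their determinants.

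Several ingredients are borrowed.

- The step, and the identity used to analyze it, come from the second-order perceptron [4] and the online Newton step [9].
- Measuring progress by a determinant and deleting a cut of small leverage are ideas of Vaidya [16].
- The closest earlier method is that of [15]. There a single potential, bounded at a comparison point, pays for insertions, deletions and rank-one corrections of the weights. Our halvings play the part of those corrections.
- To obtain exact solutions we turn thin directions into equations, following Grötschel, Lovász and Schrijver [8]. Carrying progress across such reductions of dimension is an idea found in Jiang [11] and in Ene and Nguyen [6]. The wide steps and thin events of [6] correspond to our accepted and refused cuts. See [5] for another approach to exact solutions.

We have not found the separate lists, or the resulting proof without centering, in earlier work.

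Section 2 contains the whole proof. Section 3 gives three short applications, and Section 4 states the limits of the result.

## 2. The development of the method

We first describe a procedure that searches for an unknown point. We then make it exact and apply it to the dual of (P). Each of these three parts ends with the theorem that it proves.

An arithmetic operation is an exact addition, subtraction, multiplication, division or comparison. Logarithms are to base 2, $\|\cdot\|$ is the Euclidean norm, and $\|v\|_H^2=v^{\mathsf T}Hv$.

### 2.1. A search procedure without centering

We use two facts of linear algebra. If $H$ is positive definite, then

$$\det(H+\gamma aa^{\mathsf T})=(1+\gamma\,a^{\mathsf T}H^{-1}a)\det H,\tag{2}$$

and $H+\gamma aa^{\mathsf T}$ is positive definite whenever the factor in parentheses is positive. If moreover $H=\sum_i a_ia_i^{\mathsf T}$ has order $d$, the numbers $a_i^{\mathsf T}H^{-1}a_i$ lie in $[0,1]$ and add up to $d$, because they form the diagonal of an orthogonal projection of rank $d$.

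Let $\Delta\ge d+1$ be a known integer, and let $z\in[-\Delta,\Delta]^d$ be a fixed unknown point. The procedure holds a point $u$. In each round it receives a *cut*, that is, a vector $g\neq0$ with $g\cdot(z-u)\ge0$.

The procedure also holds $K=150$ lists, each of $2d$ affine functions, which we call *rows*. Let $a_i$ be the gradient of row $\ell_i$, and put

$$H_k=\sum_{i\in\text{list }k}a_ia_i^{\mathsf T},\qquad H=\sum_{k=1}^K H_k .$$

These matrices always refer to the current rows. Initially $u=0$, and each list consists of the $2d$ functions $\xi\mapsto(\Delta\pm\xi_j)/(2\Delta)$. A round is as follows.

*Step 1 (scale).* Find a positive multiple $a$ of $g$ with $\frac1{50}\le a^{\mathsf T}H^{-1}a\le\frac1{36}$. If $\|a\|>\Delta^{25}$, *refuse* the cut and end the round. Otherwise *accept* it.

*Step 2 (insert and move).* Add the row $\xi\mapsto a\cdot(\xi-u)$ to a list $k$ for which $a^{\mathsf T}H_k^{-1}a$ is largest. Then, using the new $H$ and keeping all rows fixed, replace $u$ by $u+H^{-1}a$.

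*Step 3 (delete).* Delete from list $k$ a row for which $a_i^{\mathsf T}H_k^{-1}a_i$ is smallest.

*Step 4 (halve).* In all lists, replace each row with $\ell_i(u)>\frac12$ by $\ell_i/2$.

**The potential.** Write $s_i=\ell_i(u)$ and $t_i=\ell_i(z)$. Every row has $t_i\ge0$ and $\|a_i\|\le\Delta^{25}$ when it is created, and halving preserves both properties. Define

$$E=\sum_i\big[s_i^2+2(1-s_i)t_i\big]=\|u-z\|_H^2+\sum_i t_i(2-t_i),\tag{3}$$

where the sums run over the rows of all lists. The two expressions agree because $\|u-z\|_H^2=\sum_i(s_i-t_i)^2$. The potential is

$$\Phi=\sum_{k=1}^K\log\det H_k-16E .$$

Suppose that at the start of a round every $H_k$ is positive definite and every $s_i\le\frac12$, as is the case initially. We follow an accepted cut through Steps 2–4.

*Step 2 raises $\Phi$ by at least $\frac32$.* Before the insertion let $p=H^{-1}a$ and $\tau=a\cdot p=p^{\mathsf T}Hp$. Some list $j$ has $p^{\mathsf T}H_jp\le\tau/K$. By the Cauchy–Schwarz inequality,

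$$a^{\mathsf T}H_j^{-1}a\ \ge\ \frac{(a\cdot p)^2}{p^{\mathsf T}H_jp}\ \ge\ K\tau\ \ge\ 3 .$$

By (2) and the choice of $k$, the insertion raises $\log\det H_k$ by at least 2. The new row has $s=0$ and $t=a\cdot(z-u)$, so it adds $2t$ to $E$.

The insertion increases $H$, so $a^{\mathsf T}H^{-1}a\le\frac1{36}$ still holds. By the second form of (3), the move adds to $E$ the amount

$$\|u+H^{-1}a-z\|_H^2-\|u-z\|_H^2=-2t+a^{\mathsf T}H^{-1}a\le-2t+\tfrac1{36}.$$

The terms in $t$ cancel, and $\Phi$ rises by at least $2-\frac{16}{36}>\frac32$.

The move changes $s_i$ by $a_i^{\mathsf T}H^{-1}a$. This is at most $\frac16$ by the Cauchy–Schwarz inequality, since $a_i^{\mathsf T}H^{-1}a_i\le1$. Hence every $s_i\le\frac23$ after Step 2.

*Step 3 lowers $\Phi$ by at most 1.* The $2d+1$ numbers $a_i^{\mathsf T}H_k^{-1}a_i$ of list $k$ add up to $d$, so the smallest is below $\frac12$. By (2), $\det H_k$ is multiplied by more than $\frac12$. The term removed from the first sum in (3) is nonnegative, so $E$ does not increase.

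*Each halving raises $\Phi$ by at least 1.* By (2) with $\gamma=-\frac34$, one determinant is multiplied by at least $\frac14$. Since $\frac12<s_i\le\frac23$, the term of row $i$ in the first sum in (3) decreases by

$$\tfrac34s_i^2+\big(1-\tfrac32s_i\big)t_i\ \ge\ \tfrac3{16}.$$

The gain is at least $3-2=1$.

After Step 4 every $s_i\le\frac12$ again, and every $H_k$ has remained positive definite. The argument therefore applies to all rounds.

**The number of accepted cuts.** Initially $H_k=I/(2\Delta^2)$ and $E=\frac32Kd$, so $\Phi=-Kd(25+2\log\Delta)$. Between rounds the trace of $H_k$ is at most $2d\Delta^{50}$. The inequality of arithmetic and geometric means then gives $\log\det H_k\le d(1+50\log\Delta)$. Thus, between rounds,

$$\tfrac12\,\#\{\text{accepted cuts}\}+\#\{\text{halvings}\}+16E\ \le\ B,\qquad B:=3900\,d\,(1+2\log\Delta).\tag{4}$$

Since $s_i\le\frac12$ and $t_i\ge0$, we also have

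$$E\ \ge\ \sum_i s_i^2+\sum_i t_i\ \ge\ 0.\tag{5}$$

So there are at most $2B$ accepted cuts and at most $B$ halvings.

**Refused cuts.** By the triangle inequality, (5) and (4), between rounds we have

$$\|z-u\|_H\le\Big(\sum_i s_i^2\Big)^{1/2}+\sum_i t_i\le1+E\le B\le 2^{14}\Delta^2\le\Delta^{16}.$$

The vector $a$ of Step 1 therefore satisfies $a\cdot(z-u)\le\frac16\|z-u\|_H\le\Delta^{16}$. If the cut is refused, then $\|a\|>\Delta^{25}$, and so $g\cdot(z-u)\le\Delta^{-9}\|g\|$.

**The work.** We store $H^{-1}$, all the $H_k^{-1}$, and the number $a_i^{\mathsf T}H_k^{-1}a_i$ for each row $i$ of each list $k$. An insertion, deletion or halving changes $H$ and one $H_k$ by a matrix of rank one. The Sherman–Morrison formula updates the two inverses in $O(d^2)$ operations. If it adds $\beta qq^{\mathsf T}$ to $H_k^{-1}$, then the number stored for an unchanged row of that list changes by $\beta(a_i\cdot q)^2$. The number for a new or halved row is computed afresh. Each such update costs $O(d^2)$, as does the evaluation of all rows at $u$.

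Step 1 needs no square root. Scale $g$ so that $\max_i|a_i^{\mathsf T}H^{-1}g|=1$. Then $g^{\mathsf T}H^{-1}g=\sum_i(a_i^{\mathsf T}H^{-1}g)^2$ lies in $[1,2Kd]$. Multiply $g$ by $\frac67$ until this quantity is at most $\frac1{36}$. This takes $O(\log 2d)$ repetitions and leaves the quantity above $\frac1{49}$. We have proved the following.

**Theorem 1.** *Let $\Delta\ge d+1$ be an integer and let $z\in[-\Delta,\Delta]^d$. Suppose that in each round the procedure receives a vector $g\ne0$ with $g\cdot(z-u)\ge0$. Then it accepts $O(d\log\Delta)$ cuts in all, and every refused cut satisfies $g\cdot(z-u)\le\Delta^{-9}\|g\|$. The first $N$ rounds take $O(d^2N+d^3\log\Delta)$ arithmetic operations.* □

**Remark.** The weight 16 in $\Phi$ is there to pay for the halvings. With a single list, an insertion would gain only $\log(1+\tau)$, too little to pay about $16\tau$ for the move. With $K$ lists it gains at least $\log(1+K\tau)$, while a halving still harms only one determinant.

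### 2.2. Exact solutions

Let $D\subseteq\mathbb R^d$ be a nonempty polytope, not necessarily of full dimension. Let $f_0$ be an integer vector, and let $f_1,\dots,f_d$ be the unit vectors. Let $z$ be the point $v\in D$ at which $(f_0\cdot v,f_1\cdot v,\dots,f_d\cdot v)$ is lexicographically largest. In particular, $z$ maximizes $f_0\cdot v$ over $D$. We assume that an integer $\Delta\ge d+1$ is known with the following properties.

(a) The entries of $z$ and $f_0$ are at most $\Delta$ in absolute value, and those of $z$ are rational with a common denominator at most $\Delta$.

(b) An oracle, given $v$, either confirms that $v\in D$ or returns $g$ with $g\cdot(v'-v)>0$ for all $v'\in D$. This $g$ is a positive multiple of an integer vector whose entries are at most $\Delta$ in absolute value.

We run the procedure of Section 2.1 once, and learn an equation for $z$ from each refusal. The equations learned so far define an affine subspace $F$ containing $z$. We store a point of $F$ and the orthogonal projector $\Pi$ onto the linear space parallel to $F$. Initially $F=\mathbb R^d$.

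While $\dim F>0$, let $v$ be the orthogonal projection of $u$ onto $F$, and call the oracle at $v$.

- If $v\notin D$, let $g$ be the answer. Then $g\cdot(z-v)>0$, and so $\Pi g\ne0$.
- If $v\in D$, let $g$ be the first $f_j$ with $\Pi f_j\ne0$. The earlier objectives are constant on $F$, so they agree at $v$ and $z$. The definition of $z$ then gives $g\cdot(z-v)\ge0$.

Scale $g$ so that $\|g\|_\infty=1$, and pass $\bar g=\Pi g$ to the procedure. This is a cut, because $\Pi(z-u)=z-v$ gives

$$\bar g\cdot(z-u)=g\cdot(z-v)\ge0 .$$

Suppose that the cut is refused. Since $\|\bar g\|\le\sqrt d\le\Delta$, Theorem 1 gives

$$0\le g\cdot z-g\cdot v\le\Delta^{-8}<1/(2\Delta^4).$$

By (a) and (b), $g\cdot z$ is a fraction with denominator at most $\Delta^2$. Two distinct such fractions differ by at least $\Delta^{-4}$, so $g\cdot v$ determines $g\cdot z$.

To compute it we use Legendre's theorem [13, Theorem 19]: a reduced fraction $P/Q$ with $|\alpha-P/Q|<1/(2Q^2)$ is a convergent of the continued fraction of $\alpha$. We expand $\alpha=g\cdot v$, which satisfies $|\alpha|\le d\Delta+1$, until the denominators exceed $\Delta^2$ or the expansion ends. Each partial quotient is found by doubling and bisection, and a search after the integer part is abandoned once it passes $\Delta^2$. The denominator of a convergent is at least the product of its partial quotients after the integer part, and it at least doubles every two steps. The expansion therefore takes $O(\log\Delta)$ operations.

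We now intersect $F$ with the hyperplane $\{\xi: g\cdot\xi=g\cdot z\}$. The new point and projector are

$$v+\frac{g\cdot z-g\cdot v}{\|\bar g\|^2}\,\bar g,\qquad \Pi-\frac{\bar g\bar g^{\mathsf T}}{\|\bar g\|^2}.$$

The dimension of $F$ drops by one, while $u$ and the lists are left as they are.

After $d$ refusals we have $F=\{z\}$. By Theorem 1 this happens within $O(d\log\Delta)$ rounds. The projections and the choice of $f_j$ cost $O(d^2)$ operations per round. Hence:

**Theorem 2.** *Under assumptions* (a) *and* (b), *the point $z$ can be computed exactly with $O(d\log\Delta)$ oracle calls and $O(d^3\log\Delta)$ further arithmetic operations.* □

### 2.3. Linear programs of special structure

We return to (P), with $m\ge1$. We assume that $S=\{x\in\mathbb R^n:Cx\ge h\}$ contains no lines and that (P) has a finite optimum. Let $x^k$ be the extreme points of $S$ and $w^k$ its extreme rays. Writing $x$ in terms of these and taking the dual gives the following program of [3], which has the same optimal value as (P):

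$$
\begin{aligned}
(\mathrm D)\qquad \text{Max }\ & yb+\sigma\\
\text{subject to }\ & y(Ax^k)+\sigma\le cx^k &&\text{for all extreme points }x^k,\\
& y(Aw^k)\le cw^k &&\text{for all extreme rays }w^k.
\end{aligned}
$$

Its separation problem at $(y,\sigma)$ is

$$(\mathrm{SEP})\qquad \text{Min }(c-yA)x\quad\text{subject to}\quad x\in S.$$

As in [3], solving (SEP) produces either an optimal extreme point $x$ or an extreme ray $w$ with $(c-yA)w<0$. The time $T(n)$ covers the whole separation step, from $y$ to the resulting constraint of (D). Thus forming $c-yA$ and $Ax$ or $Aw$ is not charged separately, here or in [3].

We take the data to be integers. All we use about the known integer $L$ is that $2^L$ bounds both $m+n+2$ and the absolute value of every minor of

$$\begin{pmatrix}A&b\\ C&h\\ c&0\end{pmatrix}.$$

A constant multiple of the input size has this property, since a minor is at most the product of the $\ell_1$ norms of the nonzero rows. For rational data, multiply each row by the product of its denominators. The same estimate then holds in terms of the original input size, and the dual variables and the value change only by known factors.

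Put $d=m+1$, $f_0=(b,1)$ and $\Delta=2^{3L}$. Let $D$ be the set of feasible points of (D) in $[-\Delta,\Delta]^d$. We check that $D$ contains an optimal solution of (D) and that (a) and (b) hold.

A point $(y,\sigma)$ is feasible for (D) exactly when $\sigma\le(c-yA)x$ for all $x\in S$. By linear programming duality, this means that there are $\pi$ and $\rho$ with

$$yA+\pi C=c,\qquad \sigma-\pi h+\rho=0,\qquad \pi\ge0,\quad\rho\ge0.\tag{6}$$

Expanding along the last equation shows that every minor of the augmented matrix of these $n+1$ equations is at most $(n+1)2^{2L}\le\Delta$ in absolute value. Split the free variables into nonnegative parts and take a basic solution maximizing $yb+\sigma$. By Cramer's rule it gives an optimal point of (D) in $[-\Delta,\Delta]^d$. Thus $D$ is nonempty, and its lexicographic maximum $z$ is optimal for (D).

Now add the bounds $(y,\sigma)\in[-\Delta,\Delta]^d$ to (6). The resulting polyhedron contains no lines and projects onto $D$. Since $z$ is a vertex of $D$, the points that project to $z$ form a face, and this face contains a vertex. At that vertex some variables equal their integer bounds, and the others solve a nonsingular square subsystem of the equations (6) with an integer right-hand side. Hence $z$ has a common denominator at most $\Delta$. This proves (a).

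For (b), if $(y,\sigma)$ lies outside the box we return the appropriate signed unit vector. Otherwise we solve (SEP) and answer as follows.

- For a ray $w$, return $g=-(Aw,0)$.
- For an extreme point $x$ with $(c-yA)x<\sigma$, return $g=-(Ax,1)$.
- In the remaining case, confirm that $(y,\sigma)\in D$.

Each vector returned is the inward normal of a violated constraint, so it separates strictly. By Cramer's rule, $w$ and $(x,1)$ are positive multiples of integer vectors with entries at most $2^L$ in absolute value. So $g$ is a positive multiple of an integer vector with entries at most $n2^{2L}\le\Delta$ in absolute value. This proves (b).

Theorem 2 now yields $z=(y^*,\sigma^*)$, and with it the optimal value $y^*b+\sigma^*$. Since $M(m)\ge m^2$, we obtain the main result.

**Theorem 3.** *Let* (P) *have rational data, input size $L$ and a finite optimum, and let $S$ contain no lines. The optimal value of* (P) *and an optimal solution $y^*,\sigma^*$ of* (D) *can be found exactly, by a deterministic algorithm, in*

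$$O\big(T(n)\,mL+m^3L\big)$$

*arithmetic operations. In particular, the bound* (1) *of* [3, Theorem 1] *holds.* □

### 2.4. Summary and comparison

Table 1 compares Section 2.1 with other proofs that $O(d)$ separation calls per bit of accuracy suffice. The second column gives the total work outside the oracle divided by the bound on the number of calls.

**Table 1.** Cutting plane methods and the objects that their proofs analyze

| Method | Work per call | Objects analyzed |
|---|---|---|
| Vaidya [16]; Anstreicher [1], [2] | $O(M(d))$ | volumetric barrier, its Hessian, Newton recentering |
| Fan and Kim [7] | polynomial | regularized volumetric barrier, minimized by the ellipsoid method |
| Lee, Sidford and Wong [14] | $d^2$ times logarithmic factors, randomized | hybrid barrier, recentering, estimated leverage scores |
| Jiang, Lee, Song and Wong [12] | $O(d^2)$, randomized | Vaidya's method, a layered data structure, fast rectangular multiplication |
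| Obozov and Gasnikov [15] | $O(d^2)$ | barrier with reference slacks, recentering, inverse maintenance with fast multiplication |
| Section 2.1 | $O(d^2)$ | the identities (2) and (3) under three rank-one changes |

## 3. Applications

The following consequences are not needed for Theorem 3.

### 3.1. Convex feasibility

Suppose that a convex set in $[-R,R]^d$ is given by a separation oracle and contains a ball of radius $r$, where $R$ and $r$ are known. Change units so that $r=1$. Let $z$ be the center of the ball, and let $\Delta$ be the least power of two that is at least $\max\{R,d+1\}$.

At a point $u$ outside the set, the oracle supplies $g\ne0$ with $g\cdot(z-u)\ge\|g\|$. By Theorem 1 such a cut is never refused. In the original units, the procedure therefore reaches the set after $O(d\log(2dR/r))$ calls and $O(d^3\log(2dR/r))$ further operations.

### 3.2. Several subproblems

Let $S=S_1\times\dots\times S_N$ in Theorem 3. Split $A$ and $c$ accordingly into blocks $A_r$ and $c_r$, and let $T_r$ be the time for the separation problem over $S_r$. Problem (SEP) decomposes, so $y^*$ and the optimal value are found in $O([\sum_rT_r+m^2]\,mL)$ operations. One further call gives the individual multipliers $\sigma_r^*=\min\{(c_r-y^*A_r)x_r:x_r\in S_r\}$. This implies Theorem 2 of [3], whose bound has $m+N$ in place of $m$ and $M(m+N)$ in place of $m^2$.

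### 3.3. The Held–Karp bound

Consider $n\ge3$ cities with integer edge costs of absolute value at most $U$, where $U$ is a positive integer. Let $S$ be the convex hull of the 1-trees, and let $Ax=b$ be the degree equations [10]. Each constraint of (D) has an integer coefficient vector of $\ell_1$ norm $2n+1$ and an integer right-hand side of absolute value at most $nU$.

Take $\Delta=U(2n+1)^{n+2}$. Cramer's rule, applied directly to (D), shows that the box $[-\Delta,\Delta]^{n+1}$ contains an optimal solution. It also shows that each vertex of the feasible part of the box has a common denominator at most $(2n+1)^{n+1}$. Thus (a) and (b) hold.

A minimum 1-tree is found in $O(n^2)$ operations. By Theorem 2, the bound and optimal multipliers are found in $O(n^3(n\log n+\log U))$ operations. This is $O(n^3L)$ when $L$ is the size of the cost matrix, compared with $O(n^{3.38}L)$ in [3].

## 4. Concluding remarks

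The bound of Bertsimas and Orlin follows from a potential argument with three cases, a rounding step and Cramer's rule. No center has to be computed or approximated.

We have counted arithmetic operations, as [3] does, and we make no claim about the bit length of intermediate numbers. The cost of $O(d^2)$ per call is amortized, since a single round may halve many rows. The constants were chosen to make the proof easy to check, and we have not tested the procedure numerically.
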